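# Learning Without Speaking: Meaning Transducers with Few Synonyms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Angluin and Becerra-Bonache, a finite-state transducer assigns meanings to utterances, and an utterance denotes in a situation only if its meaning matches the situation in exactly one way. We ask what can be learned by a learner who never speaks, but may arrange situations. The teacher picks a denoting utterance uniformly at random and points to its referent, or stays silent if there is none.

We give an algorithm that learns both comprehension and grammatical production, probably and approximately, under any distribution of situations. Its time is polynomial in the sizes of the transducer and the situations, the largest number of synonyms, and the number of combinations of properties that the language can ascribe to a thing.

Uniqueness of the match is essential. Assuming pseudorandom functions in $\mathrm{NC}^1$, there is a synonym-free family that our algorithm learns by arranging only forests, but that no polynomial-time learner can learn in this way if the teacher is satisfied with any match. Assuming local pseudorandom generators, the dependence on the number of synonyms cannot be made polylogarithmic.

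## 1 Introduction

In 1970, Olson observed that what a speaker calls an object depends on what lies next to it [18]. The same block is *the white one*, *the round one* or *the round white one*, according to the other blocks on the table. Whoever controls the table therefore has some control over what is said. In this paper we study what a language learner can gain from that control.

Results in Grammatical Inference show that listening alone has serious limits. Regular languages cannot be identified in the limit from positive data [13], and predicting them from random labelled examples is cryptographically hard [16]. They become efficiently learnable if the learner may submit strings for judgment [2]. However, whether children receive such judgments is controversial.

Angluin and Becerra-Bonache [3] proposed a model in which teacher and learner share a situation. They proved that a passive learner converges to the meaning function, provided that the meaning of a word does not depend on the state of the transducer and that five further assumptions hold. They also suggested that a shared situation brings positive data and corrections close together. Their teacher uses an utterance only when its meaning has a *unique* match in the situation, but their learner makes no use of this uniqueness.

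The following question arises: can a learner arrange situations so as to dictate what the teacher says, and thereby learn the language without ever speaking? Consider this exchange.

> CHILD: (sets out a red circle, an uncolored circle and a shapeless red blob)
> ADULT: the red circle

Neither *the circle* nor *the red one* would have served. The child has obtained the adult's wording for a meaning of the child's own choosing, which is just what a correction would have supplied.

The works nearest to ours use other sources of information. Transducers can be learned from input-output pairs [19], from translation and equivalence queries [23], or with queries about proposed pairs [7]. In each case the outputs are shown to the learner. Hanneke et al. [14] characterize learning from positive examples together with membership queries. The later model of Angluin and Becerra-Bonache [4] covers both comprehension and production; its learner speaks, and its performance is evaluated experimentally. Learners who choose scenes have been studied for object names [15], and the logic of definite descriptions has been used to help ground word meanings [21]. We know of no earlier polynomial-time guarantee for learning syntax through the choice of situations alone.

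We prove such a guarantee for meaning transducers with polynomially many synonyms per meaning and polynomially many combinations of properties. The teacher chooses uniformly, as in the random trials of [3], and points to the referent. The six assumptions of [3] are not needed. The learner is never shown a meaning, and no string of its own is ever judged.

Two difficulties go beyond the exchange above. First, an unfamiliar utterance may be one of exponentially many that fit its situation, so the learner can neither tell what it means nor expect to hear it again. Second, symmetric meanings never have a unique match, so some of the questions that a query algorithm would ask cannot be put to the teacher at all.

We first describe the model (Section 2) and two strategies for eliciting utterances (Section 3). We then present the algorithm and prove its correctness (Section 4). Under cryptographic assumptions, we show what is lost without unique matches or without the bound on synonyms (Section 5). We close with limitations and open questions (Section 6).

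## 2 A Model of Meaning and Experiment

In this section we recall the model of [3] and specify what the learner may do.

### 2.1 Descriptions

There are finite sets $W$ of words, $P$ of unary predicates and $R$ of binary predicates. Each $r\in R$ has a converse $r^t$, where $r^t(t_1,t_2)$ stands for $r(t_2,t_1)$ and $(r^t)^t=r$. We write $\lambda$ for the empty string.

A **meaning transducer** $M$ is a deterministic automaton over $W$, with states $Q$, initial state $q_0$ and transition function $\delta$. Each transition outputs one symbol of $P\cup R\cup R^t$, or nothing. The output may depend on the state as well as the word. The **utterances** of $M$ are the strings it accepts.

Cutting the output for an utterance $u$ at its binary predicates gives its **description**
$$\operatorname{desc}(u)=(A_1,\rho_1,A_2,\ldots,\rho_{k-1},A_k).$$
Here the $\rho_i$ are the binary predicates, and the $A_i$ are the sets of unary predicates before, between and after them. This is the path-mapping meaning of [3], except that it forgets order and repetition within each $A_i$, which no situation can detect. Utterances with the same description are **synonyms**.

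The **size** of a description $\varphi$ is $|\varphi|=k-1+\sum_i|A_i|$, and its **mirror image** is
$$\varphi^t=(A_k,\rho_{k-1}^t,\ldots,\rho_1^t,A_1).$$
For example, *the red circle above the square* has description $(\{re,ci\},ab,\{sq\})$, and *the square below the red circle* has the mirror image.

### 2.2 Situations and denotation

A **situation** $S$ is a finite set of atoms $p(t_1)$ and $r(t_1,t_2)$, whose arguments are called **things**. A **match** of $\varphi$ in $S$ is a sequence of distinct things $(t_1,\ldots,t_k)$ such that $S$ includes the set
$$\{p(t_i):1\le i\le k,\ p\in A_i\}\ \cup\ \{\rho_i(t_i,t_{i+1}):1\le i<k\}.$$
This set is the **trace** of the match. It has $|\varphi|$ atoms, and together with the sequence it determines $\varphi$. The empty description $(\emptyset)$ mentions nothing and by convention has no match.

An utterance **denotes** in $S$ if its description has exactly one match. The thing denoted is the first thing of that match. (The other convention allowed in [3] is treated at the end of Section 4.) We write $D(S)$ for the set of utterances that denote in $S$.

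A description is **degenerate** if it is empty, or if $k\ge2$ and $\varphi=\varphi^t$. In the second case the reverse of a match is another match. Hence a degenerate description never has a unique match. An example is the description of *the circle above the square below the circle*.

**Assumption 1.** *At most $K$ utterances share any nondegenerate description, and the learner knows $K$.*

The case $K=1$ is a formal version of the principle of contrast [11]. The assumption makes every $D(S)$ finite.

Let $B$ be the number of different sets $A_i$ that occur in descriptions of utterances of $M$. We always have $B\le2^{|P|}$, and $B\le(|P|+1)^b$ if at most $b$ properties are ascribed to each thing. For English phrases with three shapes and three optional colors, chained to any length by *above*, *below*, *to the left of* and *to the right of*, we have $K=1$ and $B=12$.

### 2.3 Examples and experiments

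Given $S$, the teacher chooses $u$ uniformly from $D(S)$ and returns $u$ together with the thing $d$ that it denotes. If $D(S)$ is empty, the teacher is silent.

An **example** is a triple $(S,u,d)$ obtained in this way, with $S$ drawn from a fixed unknown distribution $\mathcal D$. The situations drawn from $\mathcal D$ have at most $n$ atoms and at least one denoting utterance. In an **experiment**, the learner chooses any situation $S$ and observes the response. The learner has no other access to $M$.

## 3 Strategies for Eliciting Utterances

We give the learner two procedures, one leading from a meaning to its utterances and one finding the meaning of something unfamiliar. Neither uses the fact that $M$ is finite-state. Both rest on the following construction.

For $X\subseteq S$, let $S[X]$ consist of $S$ together with one copy of $S\setminus\{\alpha\}$ for each $\alpha\in X$. Every copy is made on new things.

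**Lemma 1.** *A description has a unique match in $S[X]$ if and only if it has a unique match in $S$ and the trace of that match includes $X$. The two matches are then the same.*

*Proof.* A trace is connected, so each match lies in $S$ or in a single copy. Writing $N(T)$ for the number of matches in $T$, we have
$$N(S[X])=N(S)+\sum_{\alpha\in X}N(S\setminus\{\alpha\}).$$
Each term of the sum is at most $N(S)$. The total is therefore $1$ exactly when $N(S)=1$ and the match uses every $\alpha\in X$. □

### 3.1 Forcing a description

Let $\varphi$ be nondegenerate, and let $C$ be the set of atoms that $\varphi$ asserts of new things $t_1,\ldots,t_k$. The **forcing situation** of $\varphi$ is $C[C]$. It has $|\varphi|^2$ atoms. Table 1 gives an example.

The copies resemble the frontiers of ten Cate and Dalmau [9], which serve as negative examples for a conjunctive query. Here they are placed inside a single situation, and need no labels.

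| part | atoms | a phrase it excludes |
|---|---|---|
| original | $re(t_1),\ ci(t_1),\ ab(t_1,t_2),\ sq(t_2)$ | |
| without $re$ | $ci(t_3),\ ab(t_3,t_4),\ sq(t_4)$ | *the circle above the square* |
| without $ci$ | $re(t_5),\ ab(t_5,t_6),\ sq(t_6)$ | *the red one above the square* |
| without $ab$ | $re(t_7),\ ci(t_7),\ sq(t_8)$ | *the red circle* |
| without $sq$ | $re(t_9),\ ci(t_9),\ ab(t_9,t_{10})$ | *the red circle above something* |

Table 1: The forcing situation for *the red circle above the square*

**Lemma 2.** *The descriptions with a unique match in the forcing situation of $\varphi$ are exactly $\varphi$ and $\varphi^t$. Their matches begin at $t_1$ and $t_k$, respectively.*

*Proof.* A match with trace $C$ must be $(t_1,\ldots,t_k)$ or its reverse, and its description is then $\varphi$ or $\varphi^t$, respectively. By Lemma 1, no other description has a unique match in $C[C]$.

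Conversely, any match of $\varphi$ in $C$ has a trace of $|\varphi|$ atoms, so its trace is $C$. When $k\ge2$ it cannot be the reverse sequence, since $\varphi\ne\varphi^t$. Thus it is unique, and Lemma 1 applies. The matches of $\varphi^t$ are the reverses of those of $\varphi$. □

The procedure $\mathrm{List}(\varphi)$ presents the forcing situation $\lceil2K\ln(K/\zeta)\rceil$ times and collects the utterances that denote $t_1$. At most $2K$ utterances denote in this situation. Hence, with probability at least $1-\zeta$, the result is exactly the set of utterances with description $\varphi$.

### 3.2 Finding the meaning of an unfamiliar utterance

Suppose that the teacher often says something in $S$ that the learner cannot parse. There may be too many possibilities to investigate any particular utterance. Instead, the learner narrows the teacher's choices while keeping the *proportion* of unfamiliar utterances high, until only one trace remains. In effect, situations provide a restricted form of conditional sampling [8].

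**Lemma 3.** *Let $S$ have at most $n$ atoms, let $U$ be a set of utterances, and let $0<\theta,\zeta<1$. There is a procedure $\mathrm{Find}$ that either gives up or returns a pair $(u,\operatorname{desc}(u))$ with $u\in U\cap D(S)$. It uses a number of steps, experiments and tests of membership in $U$ polynomial in $n$, $1/\theta$ and $\log(1/\zeta)$. If $|U\cap D(S)|\ge\theta|D(S)|>0$, it gives up with probability at most $\zeta$.*

*Proof.* A **route** is a sequence $w=(t_1,e_1,t_2,\ldots,e_{j-1},t_j)$ in which the $t_i$ are distinct and $e_i$ is a binary atom of $S$ joining $t_i$ and $t_{i+1}$, in either order. Let $E_w=\{e_1,\ldots,e_{j-1}\}$, and let $Y_w$ be the set of unary atoms of $S$ about $t_1,\ldots,t_j$. The match of each $u\in D(S)$ determines a trace and a route for $u$.

We describe a search tree. Each node $v$ has sets $U_v\subseteq D_v\subseteq D(S)$. Its **score** is $|U_v|/|D_v|$, or $0$ if $D_v$ is empty. There are three kinds of node.

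- The **root** has $D_v=D(S)$ and $U_v=U\cap D_v$.
- An **open node** is a route $w$ with $j\ge2$. Here $D_v$ contains the utterances whose trace includes $E_w$. The set $U_v$ contains those in $U\cap D_v$ that denote $t_1$, or equivalently, whose route begins with $w$.
- A **closed node** is a triple $(w,X,Y)$ with $X\subseteq Y\subseteq Y_w$. Here $D_v$ contains the utterances with trace $E_w\cup Z$ for some $X\subseteq Z\subseteq Y$, and $U_v=U\cap D_v$.

**Realizing the nodes.** For each $v$ we construct a situation with $O(n^2)$ atoms in which exactly the utterances of $D_v$ denote, with the same matches as in $S$. The root uses $S$. An open node uses $S[E_w]$, by Lemma 1.

For a closed node, let $T=E_w\cup Y$. Deleting atoms from $S$ may make an ambiguous description unique, so we restore its competitors by means of subsets of $S$ called **rivals**.

- If $j=1$, the only rival is $S\setminus Y_w$.
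- If $j\ge2$, each $S\setminus\{e\}$ with $e\in E_w$ is a rival. If the reflection $t_i\mapsto t_{j+1-i}$ preserves $E_w$, there is one more rival. It is the **core**, consisting of $E_w$ and those atoms of $Y_w$ whose reflections are also in $Y_w$.

Let $\psi$ have a match in $T$. We claim that $\psi$ has no match in any rival if and only if it has a unique match in $S$ and the trace of that match includes $E_w$.

For $j=1$, the matches in the rival are exactly the matches at things other than $t_1$, and the claim follows. Let $j\ge2$, and suppose that the match is unique and uses all of $E_w$. Then it lies in no $S\setminus\{e\}$. It does not lie in the core, since its reflection would be a second match.

Conversely, suppose that no rival has a match. Then every match in $S$ uses all of $E_w$. Since $\psi$ has a match in $T$, it mentions exactly $j$ things, so every match in $S$ runs along $w$ in one of the two directions. If both directions were matches, the reflection would preserve $E_w$ and both traces would lie in the core. This proves the claim.

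The situation for the closed node is $T[X]$ together with two new copies of each rival. A description matched in a rival has at least two matches there. By the claim and Lemma 1, the utterances that denote are exactly those of $D_v$.

In every case, the score of $v$ is the probability that the teacher's response lies in $U_v$. The learner can observe whether it does.

**Children.** The children of the root are the closed nodes $(w,\emptyset,Y_w)$ for routes with one thing, and the open nodes with two things. The children of an open node $w$ are its extensions by one atom and one thing, and the closed node $(w,\emptyset,Y_w)$. A closed node with $X\ne Y$ has the children $(w,X\cup\{\alpha\},Y)$ and $(w,X,Y\setminus\{\alpha\})$, for one chosen $\alpha\in Y\setminus X$. Closed nodes with $X=Y$ are leaves. The depth is at most $n+1$, and a node has at most $4n$ children.

For an internal node $v$, the sets $U_c$ of its children $c$ cover $U_v$, and every $D_c$ is included in $D_v$. Below the root the sets $D_c$ are disjoint. For a closed node this is immediate. For an open node, a trace that includes $E_w$ has at most one binary atom at $t_j$ besides $e_{j-1}$, and that atom, or its absence, determines the only possible child. At the root, an utterance belongs to at most $2n$ of the sets $D_c$. Now
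$$|U_v|\le\sum_c|U_c|\le\Big(\max_c\operatorname{score}(c)\Big)\sum_c|D_c|.$$
So if the root has score at least $\theta$, some child has score at least $\theta/(2n)$. Every other internal node has a child whose score is at least its own.

**Descent.** Starting at the root, estimate the score of every child to within $\theta/(8n(n+1))$, and move to the child with the largest estimate. By Hoeffding's inequality, polynomially many experiments make all the estimates accurate with probability at least $1-\zeta/2$. The leaf $(w,X,X)$ that is reached then has score at least
$$\frac{\theta}{2n}-(n+1)\cdot\frac{2\theta}{8n(n+1)}=\frac{\theta}{4n}.$$
Another $\lceil(4n/\theta)\ln(2/\zeta)\rceil$ experiments at this leaf produce some $u\in U$, except with probability $\zeta/2$. If none appears, give up. Otherwise the trace of $u$ is $E_w\cup X$, and the thing denoted shows at which end its match begins. These determine $\operatorname{desc}(u)$. □

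## 4 The Learning Algorithm

The algorithm collects utterances with known descriptions and allows their pieces to be combined freely. It then removes the combinations that experiments refute. Locating a faulty rule by queries goes back to Shapiro [22] and Angluin [1], and building hypotheses from all pieces of the examples is familiar from distributional learning [10]. We must arrange that no test concerns a degenerate description.

### 4.1 Letters and types

We write a description as a string $g_1\cdots g_k$ of **letters** $g_j=(A_j,\rho_j)$, where $\rho_k$ is a special end mark. At most $\Gamma=B(2|R|+1)$ letters occur in descriptions of utterances.

If $\varphi$ is nondegenerate and $k\ge2$, there is an $i$ with $A_i\ne A_{k+1-i}$ or $\rho_i\ne\rho_{k-i}^t$. Thus two positions, possibly equal, witness that $\varphi$ is nondegenerate. The **type** of $\varphi$ records $k$, the first such pair of positions, and the letters of $\varphi$ at those positions. When $k=1$ it records $k$ and the only letter.

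A description **fits** a type $\tau$ if it has the recorded length and the recorded letters at the recorded positions. Every description that fits a type is nondegenerate. Let
$$G_\tau=\{(u,\operatorname{desc}(u)):u\text{ is an utterance and }\operatorname{desc}(u)\text{ fits }\tau\}.$$
The learner can decide whether any pair $(x,\varphi)$ belongs to $G_\tau$. It checks that $\varphi$ fits $\tau$, and if so looks for $x$ in $\mathrm{List}(\varphi)$.

### 4.2 The learning algorithm

The learner keeps a set of **specimens**, which are pairs $(u,\operatorname{desc}(u))$ with nondegenerate descriptions, and a set of deleted arcs. Both are initially empty.

For each type $\tau$ of a specimen, with length $k$, the hypothesis $H$ contains a graph $H_\tau$ with layers $0,\ldots,k$.

- Layer $0$ has the single node $(\lambda,\lambda)$, and layer $k$ has a single final node.
- For $0<j<k$, layer $j$ has a node $(x,g_1\cdots g_j)$ whenever $(u,g_1\cdots g_k)$ is a specimen of type $\tau$ and $x$ is a prefix of $u$.
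- For every such specimen, every $1\le j\le k$ and every factor $y$ of $u$, possibly empty, an arc labelled $(y,g_j)$ joins each node of layer $j-1$ to each node of layer $j$, unless that arc has been deleted.

A **path** runs from layer $0$ to layer $k$. If its labels are $(y_1,g_1),\ldots,(y_k,g_k)$, it **spells** the pair $(y_1\cdots y_k,\ g_1\cdots g_k)$. A path of $H_\tau$ is **false** if this pair is not in $G_\tau$. The hypothesis **parses** a string $x$ if it spells some pair $(x,\varphi)$.

**Repairing a false path.** Let the path visit the nodes $(x_j,\alpha_j)$ for $0\le j<k$, and form the spliced pairs
$$s_j=(x_j\,y_{j+1}\cdots y_k,\ \ \alpha_j\,g_{j+1}\cdots g_k).$$
The pair $s_0$ is the one spelled, so $s_0\notin G_\tau$. Find the largest $j\le k$ with $s_{j-1}\notin G_\tau$, and permanently delete the $j$th arc of the path.

**Processing an example.** On receiving $(S,u,d)$, the learner takes the first of the following actions that applies.

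1. If $H$ does not parse $u$, run $\mathrm{Find}$ on $S$, with $\theta=\varepsilon/2$ and with $U$ the set of unparsed utterances. If a pair is returned, add it as a specimen.
2. Otherwise choose a path that spells a pair $(u,\varphi)$. If it is false, repair it.
3. Otherwise $\varphi=\operatorname{desc}(u)$. Let $\Lambda=\mathrm{List}(\varphi)$. If some path spells $(u,\varphi')$ with $\varphi'\ne\varphi$, or $(x,\varphi)$ with $x\notin\Lambda$, repair that path.
4. Otherwise, if $H$ fails to spell $(u',\varphi)$ for some $u'\in\Lambda$, add that pair as a specimen.

Each search for a path is a reachability problem in the product of $H$ with tries for the strings concerned, and takes polynomial time.

An **update** is the addition of a specimen or the deletion of an arc. After $i\ge0$ updates, the learner halts and outputs $H$ if the next
$$m_i=\lceil(2/\varepsilon)\ln(2^{i+2}/\eta)\rceil$$
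examples cause no update. Here $\varepsilon$ and $\eta$ are the accuracy and confidence parameters. The $c$th call to $\mathrm{List}$ or $\mathrm{Find}$ uses $\zeta=\eta/2^{c+1}$.

### 4.3 Correctness of the algorithm

We say that $H$ **handles** an utterance $u$ if both of the following hold.

- *Comprehension:* $H$ pairs $u$ with $\operatorname{desc}(u)$ and with no other description.
- *Production:* the strings that $H$ pairs with $\operatorname{desc}(u)$ are exactly the utterances of $M$ with that description.

**Theorem 4.** *Let $M$ be any meaning transducer satisfying Assumption 1, and let $\mathcal D$ be any distribution as in Section 2.3. With probability at least $1-\eta$, the algorithm halts in time polynomial in $|Q|$, $K$, $B$, $n$, the sizes of the alphabets, $1/\varepsilon$ and $\log(1/\eta)$, and its output handles the utterance of a random example with probability at least $1-\varepsilon$.*

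We first bound the number of updates. In the next two lemmas we suppose that every call to $\mathrm{List}$ is answered correctly.

Cut an utterance after each word that outputs a binary predicate. This divides it into **segments** $y_1,\ldots,y_k$, one for each letter. The learner does not know these cuts.

For a specimen $(y_1\cdots y_k,\ g_1\cdots g_k)$ of type $\tau$, cut in this way, let $q_j=\delta(q_0,y_1\cdots y_j)$. The **steps** of the specimen are the tuples $(\tau,j,q_{j-1},y_j,g_j)$. For $0\le j<k$, the node $(y_1\cdots y_j,\ g_1\cdots g_j)$ of $H_\tau$ is a **genuine node for** $q_j$.

An arc of $H_\tau$ is **genuine** if, for some step $(\tau,j,q,y,g)$, it has label $(y,g)$, leaves a genuine node for $q$ in layer $j-1$, and enters a genuine node for $\delta(q,y)$ or the final node. These definitions refer to all specimens collected at any time in the run.

**Lemma 5.** *A genuine arc is never deleted.*

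*Proof.* Suppose that a repair deletes the $j$th arc of a path and that this arc is genuine. Let it have label $(y,g)$ and leave the genuine node $(x,\alpha)$ for $q$.

If $j<k$, the arc enters a genuine node $(x',\alpha')$ for $\delta(q,y)$. By the choice of $j$, the pair $s_j=(x'z,\alpha'\beta)$ is in $G_\tau$. The last word of $x'$ outputs the $j$th binary predicate. Hence reading $z$ from $\delta(q,y)$ leads to acceptance and yields the letters $\beta$. Reading $xy$ from $q_0$ leads to $\delta(q,y)$ and yields the complete letters $\alpha g$. So $xyz$ is an utterance with description $\alpha g\beta$.

If $j=k$, the same conclusion holds with $z$ and $\beta$ empty, because $y$ leads from $q$ to acceptance and yields $g$.

Each letter of $\alpha g\beta$ occurs at the same position in some description that fits $\tau$, so $\alpha g\beta$ fits $\tau$. Thus $s_{j-1}=(xyz,\alpha g\beta)$ is in $G_\tau$, contrary to the choice of $j$. □

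**Lemma 6.** *At most $(n+1)^4\,\Gamma^3\,|Q|^2K$ specimens are added. The size of $H$ and the number of updates are polynomially bounded.*

*Proof.* A pair is added only if $H$ does not spell it. We claim that it then has a step that no earlier specimen has. Otherwise, for each $j$, an earlier specimen supplies a genuine node for $q_{j-1}$ in layer $j-1$ and the label $(y_j,g_j)$. The arcs with these labels through these nodes to the final node are genuine. By Lemma 5 they are all present, and they spell the pair. This proves the claim.

The description of every specimen has a match in a situation drawn from $\mathcal D$, so it has at most $n+1$ letters. There are therefore at most $(n+1)^3\Gamma^2$ types.

Fix $\tau,j,q,g$ and a state $q'$, and consider the steps $(\tau,j,q,y,g)$ with $\delta(q,y)=q'$. Take a specimen having one of these steps. Substituting each possible $y$ for its $j$th segment gives distinct synonyms, so there are at most $K$ such steps. Multiplying by the number of choices of $\tau,j,q,g,q'$ gives the stated bound.

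Finally, in an utterance with a nondegenerate description, every segment has at most $|Q|$ words. Otherwise the same state occurs before two words of one segment. The loop between these occurrences outputs no binary predicate, so repeating it gives infinitely many synonyms.

Each specimen thus has at most $(n+1)|Q|$ words. Only polynomially many nodes and arcs are ever created, and each arc is deleted at most once. □

*Proof of Theorem 4.* Say that a call fails if $\mathrm{List}$ misses an utterance, or if $\mathrm{Find}$ gives up although the condition in Lemma 3 holds. The probability that any call fails is at most $\sum_{c\ge1}\eta/2^{c+1}=\eta/2$.

If no call fails, Lemma 6 bounds the number of updates. Hence the numbers $m_i$ and the number of calls are polynomially bounded. Every description given to $\mathrm{List}$ consists of at most $n+1$ letters taken from specimens, so its forcing situation has polynomial size. The bound on segments also bounds the length of the teacher's responses. The total time is therefore polynomial.

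Call an example $(S,u,d)$ *useful* if $H$ does not handle $u$, and either $H$ parses $u$ or at least a fraction $\varepsilon/2$ of $D(S)$ is unparsed. Unless a call fails, a useful example causes an update. For an unparsed utterance this follows from Lemma 3. For a parsed one, if actions 2, 3 and 4 make no update, then $H$ handles it.

Since $u$ is uniform in $D(S)$, the probability that $u$ is unparsed while less than a fraction $\varepsilon/2$ of $D(S)$ is unparsed is at most $\varepsilon/2$. So if $H$ has error greater than $\varepsilon$, an example is useful with probability greater than $\varepsilon/2$.

Hence the probability that the hypothesis after $i$ updates has error greater than $\varepsilon$ and meets no useful example in $m_i$ trials is at most $(1-\varepsilon/2)^{m_i}\le\eta/2^{i+2}$. These probabilities sum to at most $\eta/2$. □

**Ungrammatical strings.** Suppose that the learner can also draw unlabelled strings from an arbitrary distribution. In each round it may test one path that parses such a string, and repair the path if it is false. Every path that parses an ungrammatical string is false. The same proof then also bounds by $\varepsilon$ the probability that a string from this distribution is ungrammatical but parsed.

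**The parameter *which*.** In [3] a language may denote the last thing of the match instead of the first. The procedures of Section 3 then deal in mirror images, which the learner reverses before use. If the convention is unknown, the learner runs one copy of the algorithm for each convention in alternation, with $\eta/2$ in place of $\eta$.

The copy with the right convention halts in polynomial time. The analysis of the stopping rule did not use the states of $M$, so it applies to whichever copy halts first. The output may then use mirror images together with the opposite convention, which gives the same denotations.

## 5 Testing the Assumptions

We now ask whether the unique matches and the bound on synonyms are needed.

### 5.1 Unique matches

An **indefinite teacher** does not require uniqueness. It chooses uniformly among all pairs consisting of an utterance and a match of its description, and points to the first thing of the match. A situation is a **forest** if its binary atoms, viewed as undirected edges, form no cycle. We restrict experiments to forests because, in arbitrary situations, even this teacher would be solving NP-hard path problems for the learner.

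**Assumption 2.** *There is a family of functions $f_s:\{0,1\}^\ell\to\{0,1\}$, computed by fan-in-two circuits of depth $O(\log\ell)$, such that no probabilistic polynomial-time oracle algorithm distinguishes $f_s$, for a random key $s$, from a random function with non-negligible advantage.*

Such families exist, for example, under the decisional Diffie–Hellman assumption [17].

**Theorem 7.** *Under Assumption 2, there are meaning transducers $M_s$ of size polynomial in $\ell$, with $K=1$ and $B\le9$, and distributions $\mathcal D_\ell$ on forests of polynomial size, with the following properties.*

1. *With the teacher of Section 2, our algorithm learns $M_s$ under $\mathcal D_\ell$ in polynomial time. Each of its experiments is a forest in which at most one utterance denotes.*
2. *With the indefinite teacher, the examples have the same distribution. However, no polynomial-time learner whose experiments are forests can, for every $s$ and with probability $0.9$, output a polynomial-time rule that predicts $d$ from $(S,u)$ with accuracy $0.9$.*

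In particular, examples alone do not suffice with either teacher. The proof uses the repetition device of Pitt and Warmuth [20]. As in Angluin and Kharitonov [5], ill-formed queries are made uninformative. Here they are drowned by weaker descriptions, which are exactly what uniqueness allows the learner to exclude.

*Proof.* By Barrington's theorem [6], $f_s$ has a branching program of width $5$ and polynomial length $h\ge2$. Let $m=h\ell$, and call a string of the form $z^h$, with $z\in\{0,1\}^\ell$, **periodic**. An automaton $A_s$ with $O(m)$ states can execute one instruction on each block of $\ell$ bits. It computes a bit $A_s(x)$ for every $x\in\{0,1\}^m$, and $A_s(z^h)=f_s(z)$.

We use unary predicates $c_0,c_1,a,b$ and one binary predicate $r$. Each is also a word that outputs itself. The words *main* and *side* output nothing. For every $x\in\{0,1\}^m$ there is a **main utterance**
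$$\mathit{main}\ \ (c_{x_1}\,a\,b\,r)\cdots(c_{x_m}\,a\,b\,r)\ \ \mathit{end},$$
in which *end* outputs $c_{A_s(x)}$.

A **side utterance** for $x$ consists of *side* followed by the same $m$ groups, with any of the $a$'s omitted and all but one of the $b$'s omitted. The remaining $b$ must lie in a group $i\le m-\ell$ with $x_i\ne x_{i+\ell}$. Thus a periodic string has no side utterance, and every other string has at least $2^m$.

A transducer $M_s$ with $O(m^2)$ states has exactly these utterances and outputs. Its descriptions determine their utterances, so $K=1$. Each set $A_i$ is empty or consists of one of $c_0,c_1$ and a subset of $\{a,b\}$, so $B\le9$.

The situation $S_z$ consists of two disjoint directed $r$-paths with $m+1$ things each. On both paths the first $m$ things have the properties $a$ and $b$, and their properties $c_0,c_1$ spell $z^h$. The last thing has $c_0$ on one path and $c_1$ on the other. The distribution $\mathcal D_\ell$ chooses $z$ uniformly.

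Only the main utterance for $z^h$ has a match in $S_z$, and it has just one. So the two teachers give the same examples, and predicting $d$ amounts to predicting $f_s(z)$.

For part 1, apply Theorem 4. Every experiment is a disjoint union of copies of subsets of paths, and so is a forest. In the experiments of $\mathrm{Find}$, the denoting utterances form a subset of the singleton $D(S_z)$. In those of $\mathrm{List}(\varphi)$, there is at most one utterance for $\varphi$ and none for $\varphi^t$, because $M_s$ never outputs $r^t$.

For part 2, we simulate the indefinite teacher with an oracle for $f_s$. Every match is a directed $r$-path $\pi$ on $m+1$ things, and a forest has only polynomially many such paths. Let $X_\pi$ be the set of strings $x$ such that $c_{x_i}$ holds of the $i$th thing of $\pi$ for all $i\le m$. Call $\pi$ **plain** if $X_\pi$ consists of a single string and that string is periodic.

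One oracle call decides whether a main utterance matches a given plain path. Side utterances do not depend on $s$. Once $\pi$, the position $i$ of the $b$, and the bit $x_i$ are fixed, the matching side utterances are given by independent choices in each group. They can therefore be counted and sampled in polynomial time. The simulator chooses uniformly among all these pairs, omitting only the main utterances on paths that are not plain.

Suppose that such a path $\pi$ matches a main utterance. Then $X_\pi$ is nonempty and the first $m$ things of $\pi$ all have $a$ and $b$. At least half of $X_\pi$ is not periodic. This is clear if $|X_\pi|=1$. Otherwise some position allows both bits, and flipping that bit maps the periodic members of $X_\pi$ injectively to members that are not periodic.

So $\pi$ matches at least $2^{m-1}|X_\pi|$ side utterances and at most $|X_\pi|$ main utterances. The omitted pairs thus form a fraction at most $2^{1-m}$ of all pairs, and each simulated response is exponentially close in distribution to the real one.

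Suppose that a learner as in part 2 existed. Given an oracle $f$, run the learner for its allotted time on simulated examples and experiments. Then choose a new random $z$, and accept if the learned rule, applied to $S_z$ and the main utterance for $z^h$, predicts $f(z)$. If $f=f_s$, we accept with probability at least $0.81-o(1)$. If $f$ is random, $z$ has almost surely not been queried before, and we accept with probability at most $1/2+o(1)$. This contradicts Assumption 2. □

### 5.2 Synonyms

Daniely and Vardi [12] assume that, for every polynomial stretch, Goldreich's generator with some constant-arity predicate and a random hypergraph is pseudorandom, with distinguishing advantage at most $1/3$. They deduce that no polynomial-time algorithm learns automata with at most $\ell$ states to error $1/2-1/\ell$ from uniformly random labelled strings of length $\ell$.

**Theorem 8.** *Under the assumption of Daniely and Vardi, no learner achieves the guarantee of Theorem 4 with $\log K$ in place of $K$ in the time bound, even when $B\le2$ and $n=2$.*

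*Proof.* Given such an automaton $A$, let the utterances be $x\ \mathit{end}$ for $x\in\{0,1\}^\ell$. The bits output nothing, and *end* outputs $c_{A(x)}$. This transducer has $O(\ell^2)$ states and satisfies Assumption 1 with $K=2^\ell$. Let $\mathcal D$ always give the situation $\{c_0(t_0),c_1(t_1)\}$. An example is then a uniformly random labelled string.

In any situation, $x\ \mathit{end}$ denotes exactly when $c_{A(x)}$ holds of exactly one thing. Estimate the probabilities of the two labels to within $0.05$. If one estimate is at least $0.7$, a constant hypothesis has error at most $0.35$. Otherwise both labels have probability at least $0.25$, and every experiment can be simulated by rejection sampling from labelled strings. The supposed learner then predicts $A(x)$ with error at most $0.1$ in polynomial time. Either case contradicts the result of [12]. □

## 6 Discussion and Future Work

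Our results give a precise form to the suggestion in [3] that positive data and corrections are close. An expansion supplies an adult wording for a meaning that the child intended. When synonyms are few, a forcing situation supplies the same information, and the adult does nothing but refer to an object. The teacher's silence is also informative, so the learner does receive indirect negative evidence, which it creates for itself.

The algorithm never searches for a match in a situation, a problem that is NP-hard in general [3]. The teacher may have to. However, each of our experiments asks it only for the synonyms of one description and its mirror image, or for a subset of what it could say in a situation drawn from $\mathcal D$. In Theorem 7 its answers are read off a single path, so the advantage there does not come from the teacher's computing power.

Several restrictions remain. The learner must be able to omit a property or relation from a situation, as the formal model allows. In a physical domain this might require colors and shapes for which there are no words. Forcing situations have quadratic size, which may exceed a realistic focus of attention. Free variation in each phrase makes the number of synonyms exponential in the number of things mentioned. Theorem 8 shows that exponentially many synonyms cannot be accommodated in general, but natural special cases may be tractable. Finally, we do not know whether the dependence on $B$ can be replaced by a polynomial dependence on $|P|$, or whether the teacher's pointing can be dispensed with when meanings are required only up to mirror image.
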